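# Worst-Case Convergence Rates of the Scalar Heterogeneous Deffuant-Weisbuch Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous Deffuant-Weisbuch (DW) model, randomly paired agents compromise subject to individual confidence bounds. Almost sure convergence is known. The rate estimate of Chen, Su, Mei and Bullo requires a common weighting factor of at least $1/2$, and its time scale is $\exp(\Theta(n^2\log n))$ for $n$ agents.

We consider opinions in $[0,1]$, uniformly selected pairs, a smallest confidence bound $r$, and individual weighting factors bounded away from $0$ and $1$. From every initial state, the expected number of steps spent away from approximate equilibrium is $n^{O(1/r)}$. For small $r$, a population with two weighting factors shows that a degree of order $1/r$ is unavoidable. Under a condition on triples of agents, the mean-square error decays exponentially on a time scale $n^{O(1/r)}$, uniformly in the initial state. When all confidence bounds are below $1/2$, this condition is also necessary for a uniform rate. Finally, for $r<1/2$, a common weighting factor and largest confidence bound $1$, we find the exact order of the worst-case time until all opinions are within $r$ of each other.

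## 1 Introduction

Mathematical models of opinion formation describe how repeated exchanges produce agreement or lasting division. In the classical averaging model (DeGroot, 1974), the influence between individuals is fixed in advance. In *bounded confidence* models it depends on the state, because people ignore opinions far from their own. The two standard examples are the Deffuant-Weisbuch (DW) model, with random pairwise meetings (Deffuant et al., 2000), and the synchronous Hegselmann-Krause (HK) model (Hegselmann and Krause, 2002).

The DW model with a common confidence bound converges (Lorenz, 2005). With unequal bounds, influence can be one-sided, and simulations show drifting clusters and very long transients (Lorenz, 2010). Chen et al. (2020) proved almost sure convergence for a common weighting factor $\mu\ge1/2$, with an exponential mean-square bound that is uniform in the initial state. For fixed parameters, that bound becomes informative only after $\exp(\Theta(n^2\log n))$ steps. Chen et al. (2024) extended almost sure convergence to arbitrary individual weighting factors and to vector opinions. They gave no rate, and showed that some parameters admit no bound uniform in the initial state.

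For comparison, the homogeneous asynchronous HK model reaches approximate equilibrium in polynomial expected time (Berenbrink et al., 2024), while the heterogeneous synchronous HK model need not converge (Etesami and Touri, 2026).

This paper studies the scalar heterogeneous DW model in the worst case over initial states. With the smallest confidence bound $r$ and the range of the weighting factors fixed, we bound the time spent away from approximate equilibrium by a polynomial in $n$ of degree $O(1/r)$. This order is optimal when the weighting factors may differ. For confidence bounds below $1/2$, we identify exactly which populations have a uniform mean-square rate, and we prove that its time scale is then polynomial. We also find the exact degree when the weighting factor is common and one agent accepts every opinion.

Section 2 gives the model and the results. Section 3 proves the convergence results, and Section 4 concludes. The two optimality theorems are proved in the appendices.

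## 2 The heterogeneous DW model and our main results

There are $n\ge3$ agents, with state $x(t)\in[0,1]^n$. Agent $i$ has a confidence bound $r_i\in(0,1]$ and a weighting factor $\mu_i\in(0,1)$. A bound above $1$ would act like the bound $1$. At each time, one of the $N=\binom n2$ pairs is selected uniformly and independently of the past. If the pair is $\{i,j\}$, then

$$x_i(t+1)=x_i(t)+\mu_i\,\mathbb 1_{\{|x_j(t)-x_i(t)|\le r_i\}}\,\big(x_j(t)-x_i(t)\big), \tag{1}$$

and likewise with $i$ and $j$ exchanged. No other opinion changes. We say that $i$ *sees* $j$ if $|x_i-x_j|\le r_i$. A meeting is *two-sided* if each agent sees the other, and *one-sided* if exactly one does.

Put $r=\min_ir_i$ and fix $0<\nu\le\alpha\le1/2$ such that

$$\nu\le\mu_i\le1-\alpha\ \text{ for all } i,\qquad \mu_i\ge\alpha\ \text{ whenever } r_i>r. \tag{2}$$

Every population satisfies (2) for some $\nu$ and $\alpha$.

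Adapting a notion of Bhattacharyya and Shiragur (2015), we call a state *$\varepsilon$-stable* if no agent sees an opinion at distance greater than $\varepsilon$. Stability can be lost again, so we let $T_\varepsilon$ be the *total* number of times $t$ at which $x(t)$ is not $\varepsilon$-stable. Three distinct agents $(i,j,k)$ form a *slow triple* if

$$r_j>\max\{r_i,r_k\}\quad\text{and}\quad\mu_i+\mu_j<1 .$$

We write $\|\cdot\|$ for the Euclidean norm.

**Theorem 1 (Polynomial convergence and the criterion for a uniform rate).** *Assume (2). There are constants $C=C(r,\alpha,\nu)$ and $C_0=C_0(\nu)$ such that the following hold.*

*(i) For every $x(0)$, the state converges almost surely (a.s.) to a random vector $x^*$, and for all $\varepsilon\in(0,1]$,*
$$\mathbb E\,T_\varepsilon\le C\,n^{5+2/(\alpha r)}\ln(n/\varepsilon).$$

*(ii) If there is no slow triple, then for every $x(0)$ and every $t\geq0$,*
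$$\mathbb E\|x(t)-x^*\|^2\le\frac{2n}{\nu}\,e^{-t/T}, \tag{3}$$
*where $T=C\,n^{C_0+2/(\alpha r)}$. Moreover, a.s. each pair satisfies $x_i^*=x_j^*$ or $|x_i^*-x_j^*|>\max\{r_i,r_j\}$.*

*(iii) If there is a slow triple and $\max_ir_i<1/2$, then*
$$\inf_{t\ge0}\ \sup_{x(0)}\ \mathbb E\|x(t)-x^*\|^2>0 .$$

The almost sure convergence in (i) is due to Chen et al. (2024), and (iii) is essentially their example. The new statements are the bound in (i) and part (ii), which shows that their example is the only obstruction to a uniform rate.

**Corollary 2 (Common weighting factor).** *Let $\mu_i=\mu$ for all $i$, and let $r_1\ge\dots\ge r_n$. If $\mu\ge1/2$, then (3) holds with $\alpha=\nu=1-\mu$. If $r_1<1/2$, then mean-square convergence is uniform in $x(0)$ if and only if $\mu\ge1/2$ or $r_1=r_{n-1}$.*

Thus, under the hypotheses of the main theorem of Chen et al. (2020), the time scale is polynomial in $n$. The next theorem shows that the degree in Theorem 1(i) has the right order.

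**Theorem 3 (A degree of order $1/r$ is necessary).** *For every $r\le1/1250$ there is $\nu\in(0,1/2)$, independent of $n$, with the following property. Let $(r_1,\mu_1)=(28r,1/2)$, and let $(r_i,\mu_i)=(r,\nu)$ for $i\ge2$. For suitable initial states, the probability that $x(t)$ is $r$-stable for some $t\le n^{1/(1500r)}$ tends to $0$ as $n\to\infty$.*

This population satisfies (2) with $\alpha=1/2$. Its worst-case value of $\mathbb E\,T_r$ is therefore both $\Omega(n^{1/(1500r)})$ and $O(n^{5+4/r}\ln n)$.

**Theorem 4 (Exact order for a large confidence bound).** *Fix a common weighting factor $\mu\in(0,1)$ and $r\in(0,1/2)$, and put $\ell=\lceil\log_{1-\mu}(2r)\rceil$. Let $\tau_r$ be the first time at which $\max_ix_i-\min_ix_i\le r$. Then*
$$\sup\mathbb E\,\tau_r=\Theta(n^{\ell+2})\qquad(n\to\infty),$$
*where the supremum is over all initial states and all confidence bounds with $\min_ir_i=r$ and $\max_ir_i=1$. For these populations, (3) holds with $T=O(n^{\ell+2})$.*

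For $\mu<1/2$, even constants that depend on the initial state cannot restore a general mean-square rate.

**Proposition 5 (Arbitrarily slow convergence from one initial state).** *For every common weighting factor $\mu<1/2$, there are confidence bounds for four agents with the following property. For every positive sequence $\varepsilon_t\to0$, some initial state satisfies*
$$\limsup_{t\to\infty}\ \varepsilon_t^{-1}\,\mathbb E\|x(t)-x^*\|^2=\infty .$$

## 3 Proof of the convergence results

Lemma 6 uses a Lyapunov function to bound the time during which the agents do not form tight clusters. During the remaining time the dynamics are linear, and Lemma 7 gives their contraction rate. Lemmas 8 and 9 show that, without slow triples, neighboring clusters soon either come into contact or separate permanently.

Let $x^e$ be the state obtained from $x$ by selecting the pair $e$, and put
$$\mathcal Lf(x)=\sum_e\big(f(x^e)-f(x)\big).$$
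The expected one-step change of $f$ is $\mathcal Lf/N$.

### 3.1 A Lyapunov function

Put $\delta=\alpha r$. A pair $\{i,j\}$ is *long* if $\delta<|x_i-x_j|\le\max\{r_i,r_j\}$. Thus $T_\delta$ counts the times at which a long pair exists.

In the homogeneous model, sums of a convex function of the opinions do not increase (see Gómez-Serrano et al., 2012). One-sided meetings destroy this property. We compensate with a correction term for each long pair.

**Lemma 6 (Time spent with a long pair).** *For every initial state, $\mathbb E\,T_\delta\le Cn^{3+2/(\alpha r)}$, where $C=C(r,\alpha,\nu)$.*

*Proof.* Let $B=2^{1/\alpha}n\ge4n$, $\beta=2\delta^{-1}\ln B$ and $\phi(z)=\exp(\beta z)$. For $e=\{i,j\}$, let $g_e(x)=\phi((x_i+x_j)/2)$ if $e$ is long, and $g_e(x)=0$ otherwise. Define
$$\Phi=\sum_i\frac{\phi(x_i)}{\mu_i},\qquad V=\Phi-\sum_eg_e .$$
Since $g_e\le\phi(\max\{x_i,x_j\})/B$, we have $0\le V\le nB^{2/\delta}/\nu$. We claim that every pair satisfies
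$$\Phi(x^e)-\Phi(x)-g_e(x^e)\le-2n\,g_e(x). \tag{4}$$

Let $x_i\le x_j$ and $d=x_j-x_i$. By convexity, a move of $i$ changes $\Phi$ by at most $\phi(x_j)-\phi(x_i)$, and a move of $j$ changes it by at most $\phi(x_i)-\phi(x_j)$. If $e$ is not long, then both agents move or neither does, so (4) holds.

Suppose that $e$ is long and $j$ moves. Difference quotients of $\phi$ are increasing and $\mu_i\le1-\alpha$. Hence, whether or not $i$ moves, its contribution is at most
$$\frac{\phi(x_j-\alpha d)-\phi(x_i)}{1-\alpha}\le2\phi(x_j-\alpha d)-\phi(x_i).$$
As $\exp(-\beta\alpha d)\le B^{-2\alpha}\le1/4$, the change of $\Phi$ is at most $-\phi(x_j)/2\le-Bg_e(x)/2$. This gives (4).

Suppose that $e$ is long and only $i$ moves. Then $r_i\ge d>r$, so $\mu_i\in[\alpha,1-\alpha]$. Both the displacement $\mu_id$ and the new distance $(1-\mu_i)d$ exceed $\delta$. The pair therefore stays long, and
$$g_e(x^e)\ge Bg_e(x),\qquad \Phi(x^e)-\Phi(x)\le\frac{\phi(x^e_i)}{\alpha}\le\frac{g_e(x^e)}{\alpha B}\le\frac{g_e(x^e)}2 .$$
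Again (4) follows.

Selecting $e$ affects $g_f$ only if $f\cap e\ne\emptyset$, so
$$V(x^e)-V(x)\le\Phi(x^e)-\Phi(x)-g_e(x^e)+\sum_{f\cap e\neq\emptyset}g_f(x).$$
Each pair intersects $2n-3$ pairs, including itself. Summing over $e$ and using (4) gives $\mathcal LV\le-3\sum_eg_e$. Since $g_e\ge1$ for a long pair, summing over time yields $\mathbb E\,T_\delta\le NV(x(0))/3$. ∎

### 3.2 Clusters and the linear process

Call a state *clustered* if it has no long pair. Because $2\delta\le r$, the relation $|x_i-x_j|\le\delta$ is then an equivalence relation; Berenbrink et al. (2024) use the same observation. Its classes, the *clusters*, occupy intervals more than $r$ apart.

Given a partition of the agents into clusters, the *linear process* performs a two-sided update when the selected pair lies within a cluster, and does nothing otherwise. The interval occupied by a cluster $A$ never expands, and the weighted mean
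$$m_A=\frac{\sum_{i\in A}x_i/\mu_i}{\sum_{i\in A}1/\mu_i}$$
is constant. Started from a clustered state, the DW model coincides with the linear process up to and including the first time at which some agent sees an agent of another cluster. This is also the first time at which the state is not clustered.

The next estimate is the standard one for gossip averaging (Boyd et al., 2006), with weights added.

**Lemma 7 (Contraction within a cluster).** *In the linear process, $Q_A=\sum_{i\in A}(x_i-m_A)^2/\mu_i$ satisfies $\mathbb E\,Q_A(t)\le Q_A(0)\exp(-8\nu^2t/n^2)$.*

*Proof.* We may assume $|A|\ge2$. A meeting of $i,j\in A$ lowers $Q_A$ by $(2-\mu_i-\mu_j)(x_i-x_j)^2\ge2\nu(x_i-x_j)^2$. Also,
$$\sum_{\{i,j\}\subseteq A}(x_i-x_j)^2=|A|\min_z\sum_{i\in A}(x_i-z)^2\ge2\nu Q_A .$$
Each step thus multiplies $\mathbb E\,Q_A$ by at most $1-4\nu^2/N$. ∎

### 3.3 Contact or separation of neighboring clusters

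Like Chen et al. (2020), we steer the system by prescribing pairs. To keep the probability polynomial, we prescribe only boundedly many pairs individually.

**Lemma 8 (Crossing the mean).** *There is $C_1=C_1(\nu)$ with the following property. In the linear process, let $A$ be a cluster with $k\ge3$ agents, let $l\in A$, and let $u=m_A-\min_{i\in A}x_i(0)$. With probability at least $n^{-C_1}$, there is a time $s\le C_1n^2\ln n$ at which $x_l(s)\le m_A-\nu^3u/8$.*

*Proof.* We may assume $u>0$, and normalize so that $m_A=0$ and $u=1$. Choose $j\in A$ with $x_j(0)=-1$. We may assume $j\ne l$. At all times, the opinions in $A$ are at least $-1$ and
$$\sum_{i\in A}(x_i+1)\le\sum_{i\in A}\frac{x_i+1}{\mu_i}\le\frac k\nu. \tag{5}$$

Call a pair *relevant* if it lies in $A$ and contains $l$ or $j$. Condition on the times at which relevant pairs are selected and on all other selections. The relevant selections are then independent and uniform among $2k-3$ pairs. We prescribe them in three stages, each according to the state just before it.

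*Stage 1.* We require each of the first $\lceil\nu^{-1}\ln n\rceil$ relevant pairs to be of the form $\{l,h\}$ with $h\ne j$ and $x_h\le6/\nu$. By (5), at most $k/6\le(k-2)/2$ agents lie above $6/\nu$. Each requirement therefore has conditional probability at least $(k-2)/(4k-6)\ge1/6$. Each such meeting multiplies $(x_l-6/\nu)_+$ by at most $1-\nu$. Since $x_l(0)\le n/\nu$, the stage ends with $x_l\le7/\nu$ and $x_j=-1$.

*Stage 2.* This stage ends as soon as $x_l\le\nu/2$. Until then, if some $h\in A\setminus\{l,j\}$ has $x_h\le0$, we prescribe $\{l,h\}$. The new value of $x_l$ is at most $1-\nu$ times the old one. If there is no such $h$, we prescribe $\{l,h\}$ for any $h\in A\setminus\{l,j\}$ and end the stage. In that case $x_h\ge\nu^2/2$ afterwards, and all agents of $A$ except $j$ are positive.

The stage uses boundedly many meetings. Since $\sum_{i\in A}x_i/\mu_i=0$, both endings give
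$$\frac{x_l}{\mu_l}+\frac{x_j}{\mu_j}\le-\frac{\nu^2}2 .$$

*Stage 3.* The weighted mean of $l$ and $j$ is now at most $-\nu^3/4$, and $|x_l-x_j|\le2/\nu$. A meeting of $l$ and $j$ preserves this mean and multiplies their distance by at most $1-2\nu$. Boundedly many such meetings give $x_l\le-\nu^3/8$.

Stages 2 and 3 prescribe $O_\nu(1)$ pairs, each with conditional probability at least $1/(2n)$. All prescriptions therefore hold with probability $n^{-O_\nu(1)}$. They concern at most $M=O_\nu(\ln n)$ relevant selections. By Markov's inequality, the first $M$ relevant selections occur by time $2NM$ with probability at least $1/2$. ∎

Two neighboring clusters are *separated* if the gap between their intervals exceeds every confidence bound in their union. A clustered state is *settled* if all neighboring clusters are separated. Separation persists in the linear process. From a settled state, the DW model therefore agrees with the linear process forever.

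**Lemma 9 (Contact or separation).** *Assume there is no slow triple. From any clustered state, the expected time until the state is settled or no longer clustered is at most $n^{C_2}$, where $C_2=C_2(\nu)$.*

*Proof.* Run the linear process. Call two neighboring clusters *resolved* if they are separated or an agent of one sees an agent of the other. We show that, from any state, they become resolved within $O_\nu(n^2\ln n)$ steps with probability at least $n^{-C_1}/2$.

Let $A'$ be the left cluster, $A$ the right cluster, and $\rho$ the largest confidence bound in $A'\cup A$. By reflection, assume that some $l\in A$ has $r_l=\rho$. If a leftmost agent of $A$ or a rightmost agent of $A'$ has bound $\rho$, the clusters are already resolved. Assume otherwise, so that $|A|\ge2$.

Suppose $A=\{i,l\}$, and let $k$ be a rightmost agent of $A'$. Then $x_i<x_l$ and $r_l>\max\{r_i,r_k\}$. As $(i,l,k)$ is not slow, $\mu_i+\mu_l\ge1$. One meeting of $i$ and $l$ therefore makes $l$ leftmost in $A$. It occurs within $N$ steps with probability at least $1/2$.

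Suppose $|A|\ge3$, and put
$$u(t)=m_A-\min_{i\in A}x_i(t),\quad v(t)=\max_{i\in A'}x_i(t)-m_{A'},\quad\theta=m_A-m_{A'}-\rho .$$
The clusters are separated exactly when $u+v<\theta$. Let $s$ be the first time with the property in Lemma 8. If $l$ sees no agent of $A'$ at time $s$, then
$$\theta>\frac{\nu^3}8u(0)+v(s)\ge\frac{\nu^3}8\big(u(s)+v(s)\big).$$
In particular $\theta>0$. By (5) and its mirror image, each agent of $A\cup A'$ is within $n(u+v)/\nu$ of the mean of its cluster. Hence $Q_A(s)+Q_{A'}(s)=O_\nu(n^3\theta^2)$. By Lemma 7 and Markov's inequality, after $O_\nu(n^2\ln n)$ further steps this sum is below $\theta^2/4$ with probability at least $1/2$. Then $u,v<\theta/2$, so the clusters are separated. The number of steps does not depend on $\theta$.

By repeated trials, each pair of neighboring clusters is first resolved after an expected time $n^{O_\nu(1)}$. There are fewer than $n$ such pairs. Once each has been resolved, either the DW model has left the clustered states or it is settled. ∎

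### 3.4 Final proofs

*Proof of Theorem 1.* (i) Call a maximal interval of times with clustered states a *run*. There are at most $T_\delta+1$ runs, and each begins at a stopping time. By Lemma 6, a.s. the last run is infinite. By Lemma 7, the linear process started at the beginning of any run converges a.s. Hence $x(t)$ converges a.s.

During a run, a state that is not $\varepsilon$-stable has $\sum_AQ_A>\varepsilon^2/2$. At the start of the run, $\sum_AQ_A\le n/\nu$. Given the past, the expected number of such states in the run is therefore at most
$$\sum_{t\ge0}\min\Big\{1,\frac{2n}{\nu\varepsilon^2}e^{-8\nu^2t/n^2}\Big\}=O_\nu\big(n^2\ln(n/\varepsilon)\big).$$
Summing over runs and applying Lemma 6 proves (i).

(ii) Let $\tau$ be the first time at which the state is settled. Lemmas 6 and 9 give
$$\mathbb E\,\tau\le\mathbb E\,T_\delta+(\mathbb E\,T_\delta+1)\,n^{C_2}\le M$$
for an integer $M=O(n^{C_2+3+2/(\alpha r)})$ that does not depend on $x(0)$. Markov's inequality and the Markov property give $\mathbb P(\tau>2kM)\le2^{-k}$ for all integers $k\geq 0$.

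After time $\tau$, each agent converges to the mean of its cluster. The means of different clusters differ by more than the confidence bounds in those clusters, which proves the statement about $x^*$. By Lemma 7,
$$\mathbb E\|x(t)-x^*\|^2\le n\,\mathbb P(\tau>t/2)+\frac n\nu e^{-4\nu^2t/n^2}\le2n\,2^{-t/(4M)}+\frac n\nu e^{-4\nu^2t/n^2}. \tag{6}$$
This implies (3).

(iii) We follow Chen et al. (2024). Let $(i,j,k)$ be slow. Put $k$ at $0$ and all agents outside the triple at $1$. Place $x_i<x_j$ at distance $d$, with weighted mean $r_j-\gamma$, where $0<\gamma<d$. Fix $d\le r_i$ so small that $x_i>\max\{r_i,r_k\}$ and $x_j\le1/2$ for all such $\gamma$.

Until $j$ sees $k$, only the pair $\{i,j\}$ has any effect. After $s$ meetings of this pair,
$$x_j=r_j-\gamma+\frac{\mu_jd}{\mu_i+\mu_j}(1-\mu_i-\mu_j)^s .$$
Given $t$, choose $\gamma$ so small that this exceeds $r_j$ for all $s\le t$. Then $x_k(t)=0$ surely, while a.s. $j$ eventually sees $k$.

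From that moment, a bounded number of consecutive selections of $\{j,k\}$ produces a two-sided meeting. Just before the first such meeting, $x_j>\nu r_k$. After it, all opinions are at least $\nu^2r_k$. Thus $x_k^*\ge\nu^2r_k$ with a probability bounded below independently of $t$. ∎

*Proof of Corollary 2.* With a common weighting factor, a slow triple exists exactly when $\mu<1/2$ and $r_1>r_{n-1}$. Apply Theorem 1. ∎

*Proof of Proposition 5.* We work in $[-1,1]$, which can then be rescaled. Put agent $i$ at $0$, agent $h$ at $1$, and agent $j$ at $z_0=1/(2-\mu)$. One-sided meetings with $i$ and $h$ act on $x_j$ by
$$f_0(z)=(1-\mu)z,\qquad f_1(z)=(1-\mu)z+\mu .$$
Let $r_j=0.9$. Give the other three agents a common bound $r<0.1$ that is not the image of $z_0$ under any finite word in $f_0,f_1$. The fourth agent $k$ will start at $b-0.9$ for some $b\in(0,0.05)$.

Call a word *admissible* if, starting from $z_0$, it keeps $x_j$ in $(1/3,5/6)$ for a while and then applies $f_0$ until $x_j$ first falls below $r$. Write $2b(w)$ for the endpoint of an admissible word $w$.

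The point $z_0$ is the attracting fixed point of $f_1\circ f_0$. Consider the prefix that applies $f_1$ once and then applies $f_1\circ f_0$ a total of $p$ times. It stays in $(1/3,5/6)$, and its endpoint decreases to $z_0$ as $p\to\infty$. Placing this prefix before an admissible word $w$ gives, for large $p$, an admissible word $w'$ with $b(w')-b(w)$ positive and arbitrarily small.

We can therefore choose admissible words $w_m$ and times $t_m\to\infty$ alternately, so that $b_m=b(w_m)$ increases strictly to a limit $b$ and
$$6^{-|w_m|}\ge m\,\varepsilon_{t_m},\qquad b-b_m<b_m(1-2\mu)^{t_m}.$$

With probability $6^{-|w_m|}$, the first selections realize $w_m$. After that, only $\{i,j\}$ has any effect until $x_j\le b$, when $j$ sees $k$. After $s$ meetings of $i$ and $j$ we have $x_j=b_m(1+(1-2\mu)^s)$. So $k$ has not moved by time $t_m$, but a.s. it is seen later. As in the proof of Theorem 1(iii), there is $c>0$ independent of $m$ such that
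$$\mathbb E\|x(t_m)-x^*\|^2\ge c\,6^{-|w_m|}\ge c\,m\,\varepsilon_{t_m}. \qquad ∎$$

## 4 Conclusions

For fixed parameter ranges, the scalar heterogeneous DW model spends polynomial expected time away from approximate equilibrium. When weighting factors may differ, the worst-case degree has order $1/r$. For confidence bounds below $1/2$, a uniform mean-square rate exists exactly when there is no slow triple.

The best degree in Theorem 1(ii) remains open in general, because the population of Theorem 3 contains slow triples. For a fixed common $\mu\ge1/2$, our results place that degree between orders $\log(1/r)$ and $1/r$.

## Appendix A The proof of Theorem 3

We arrange agents $2,\dots,n$ in groups that push agent $1$ toward the center. In return, the visits of agent $1$ hold the groups in place.

Measure opinions in units of $5r$, so that the confidence bounds become $5.6$ and $0.2$. Let $q=\lfloor1/(250r)\rfloor\ge5$ and $K=2q+1$. Since $20K\le1/(5r)$, we may assume that the opinion interval contains $[-10K,10K]$. Agent $1$ starts at $0$. Every other agent belongs to a *site*, where it starts:

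- The *heavy* sites $10k$, $|k|\le K$, have $m^4$ agents each. A *cell* is the interval between consecutive heavy sites.
- Each cell has two *medium* sites with $m^2$ agents each, at distance $4$ from its two ends.
- Each cell has one *small* site with $m$ agents, at distance $3$ from the end nearer to $0$.

Here $m$ is the largest integer for which at most $n-1$ agents are needed. The remaining $O(m^3)$ agents join the site $10K$. Medium and small sites are called *light*. Site $y$ has $k_y$ agents and mean opinion $\bar x_y$, and $h(y)$ denotes the heavy site nearest to $y$. Define
$$\kappa=\frac1{20000K^2},\quad b(z)=\frac1{100}-\kappa z^2,\quad U(z)=z+b(z),\quad\eta=\frac\kappa{100},\quad\nu=\frac\eta{4(q+1)} .$$
On $[-10K,10K]$ we have $b\in[0.005,0.01]$. Fix an integer $J$ with $6\cdot2^{-J}\le\eta$. Constants below may depend on $q$, and $m\to\infty$.

We analyze a modified process. Whenever a step leaves an agent more than $\eta$ from the mean of its site, all agents of that site are *reset* to this mean. Step 6 shows that with high probability no reset occurs.

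**Step 1: Trips.** A *move* is a step at which agent $1$ is paired with an agent it sees. Its *cost* is $0$, $2$ or $3$ according as the partner's site is heavy, medium or small. The *nominal position* $\xi$ starts at $0$, and a move to site $y$ replaces it by $(\xi+y)/2$.

We divide time into *trips*, each with a heavy site $h$ as its *base*. The first base is $0$. A trip begins with a possibly empty run of heavy moves, followed by a light move. It then continues until $J$ consecutive heavy moves have been made, and the site of these moves is the next base.

If the total cost of a trip exceeds $q+2$, we end the trip with its base unchanged and stop the process. We also stop it at the start of a trip unless
$$|h|<10K\quad\text{and}\quad|\bar x_y-y|\le b(y)-2\eta\ \text{ for all sites } y. \tag{A.1}$$
We claim that, until the process stops,
$$|x_s-y|\le b(y)\ \text{ for each agent $s$ of each site $y$},\qquad|x_1-\xi|\le b(\xi). \tag{A.2}$$

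Suppose (A.2) has held so far. It has three consequences:

- Agents of different sites do not interact.
- Agent $1$ sees all of site $y$ if $|\xi-y|\le5.58$, and none of it if $|\xi-y|>5.62$.
- A move to $y$ is two-sided if $|\xi-y|\le0.18$, and one-sided if $|\xi-y|>0.22$.

Some heavy site is thus always fully visible. After a move to a heavy site, no other heavy site is visible, so consecutive heavy moves go to the same site. Hence $|\xi-h|\le\eta$ at the start of a trip and throughout its initial run.

Let $X_y$ be the sum of $x_1-x_s$ over the two-sided moves of the trip whose partner $s$ belongs to $y$. The mean $\bar x_y$ changes by $\nu X_y/k_y$. Each term $x_1-x_s$ is twice the decrease of $x_1$, so the terms of the initial run telescope. Only boundedly many moves follow that run. Therefore $X_y=O(1)$ throughout the trip, and each mean moves by $O(1/m)$. With (A.1) and the resets, this preserves the first part of (A.2).

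After a move to $y$, the new values $x_1'$ and $\xi'$ satisfy
$$x_1'\le\frac{U(\xi)+U(y)}2=U(\xi')-\frac\kappa4(\xi-y)^2. \tag{A.3}$$
This inequality and its mirror image preserve the second part of (A.2).

The choice of $J$ also gives $|x_1-\bar x_h|\le2\eta+o(1)$ at the start of a trip and throughout its initial run.

**Step 2: Probabilities of trips.** The *word* of a trip lists the sites of its moves, beginning with the first light move. Probabilities below are conditional on the past at the start of the trip.

The partner in a move is uniform among the visible agents. The first light move goes to each of $h\pm4$ with probability $1/2-O(1/m)$. The word begins with a given list of cost $w$ with probability at most $m^{2-w}$. This order is attained if each listed site is fully visible at its turn. There are boundedly many possible lists, so the cost is at least $w$ with probability $O(m^{2-w})$.

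We now enumerate the lists of cost at most $5$. They contain at most two light moves. Use coordinates relative to the base, ignore errors of size $\eta$ in $\xi$, and consider one side of the base. On that side, the light sites of the adjacent cell are $4,6,7$ if the side faces $0$ (*inward*), and $3,4,6$ otherwise (*outward*).

After one light move and any subsequent heavy moves, $|\xi|\in\{2,1.5,1,0.75,0.5,0.375,\dots\}$. A second light move on our side has the following outcomes.

| Second light site | Resulting $\xi$ |
|---|---|
| $3$ or $4$ | $3$ for the list $(4,4)$; otherwise at most $2.75$ |
| $6$ | $4$ for the list $(4,6)$; otherwise $3.25$, $3.375$, $3.5$ or $3.75$ |
| $7$ | $4.5$, and the list is $(4,7)$ |

Further heavy moves give $\xi\le2.25$, except that after $(4,7)$ they may give $7.25$ or a value in $[8.625,10]$. We obtain three facts.

**(a)** For a light site $y$, only one list of cost at most $5$ brings $\xi$ within $0.22$ of $y$. It has base $h(y)$, consists of two medium moves, and ends within $\eta$ of $y$.

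**(b)** Bringing $\xi$ within $5.62$ of the heavy site $j\ge1$ cells away costs at least $3+2j$, and at least $4+2j$ in the outward direction. For $j=1$ this follows from the enumeration. Each further threshold $10j-5.62$ must first be crossed by a new light move, because heavy moves to nearer sites cannot cross it and each move has length at most $2.81$.

**(c)** The base shifts one cell inward with probability $\Omega(m^{-3})$ if $h\neq0$, and to either given neighbor with probability $\Omega(m^{-4})$. The words $(4,7,10,\dots,10)$ and $(4,6,6,10,\dots,10)$ achieve this.

**Step 3: The restoring force.** Fix a site $y$, write $X=X_y$ for the sum over a whole trip, and let $j=|h-h(y)|/10$. Put $a=0$, $4$ or $5$ according as $y$ is heavy, medium or small. Suppose the trip starts with
$$\bar x_y\ge U(y)-4\eta. \tag{A.4}$$
We claim that, for some constant $c>0$,
$$\begin{aligned}&\mathbb EX\le-c\,m^{-a}\ \text{ and }\ \mathbb E|X|=O(m^{-a})&&\text{if } j=0,\\&\mathbb E|X|=O(m^{-a-3j/2})&&\text{if } j\ge1.\end{aligned} \tag{A.5}$$

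Let $j\ge1$. For heavy $y$, fact (b) gives $\mathbb P(X\ne0)=O(m^{-1-2j})$. For light $y$, facts (a) and (b) show that a two-sided move to $y$ is preceded by a cost of at least $\max\{6,3+2j\}\ge4+3j/2$. The move itself costs $a-2$. Both cases give (A.5).

Let $j=0$ and let $y$ be light. With probability $\Theta(m^{-a})$, the word begins with the list in (a) followed by a move to $y$, which is two-sided. Just before that move, (A.3) gives $x_1\le U(y)+2\eta-0.9\kappa$, while the partner satisfies $x_s\ge U(y)-6\eta$. The move therefore contributes at most $-\kappa/2$ to $X$. Any other contribution requires a total cost of at least $a+3$, which has probability $O(m^{-a-1})$. This gives (A.5).

Let $j=0$ and let $y$ be heavy. Each of the two words $(\pm4,0,\dots,0)$ has probability $1/2-O(1/m)$. Its first five moves are one-sided, and the others are two-sided. Let $p_0,p_1,p_2,p_3$ be the values of $x_1$ at the start of the trip, after the initial run, after the five one-sided moves, and at the end. Telescoping gives
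$$X=2(p_0-p_1)+2(p_2-p_3).$$
Take $\bar x_y$ at the start of the trip. The values $p_0,p_1,p_3$ are within $3\eta$ of it, and $p_2\le\bar x_y+(U(y\pm4)-\bar x_y)/32+3\eta$. Hence
$$X\le\frac{U(y\pm4)-\bar x_y}{16}+24\eta .$$
The average of $U(y+4)$ and $U(y-4)$ is $U(y)-16\kappa$. By (A.4), $\mathbb EX\le-\kappa+25\eta+O(1/m)\le-\kappa/2$. This completes the proof of (A.5).

**Step 4: The sites stay in place.** To absorb the trips with $j\ge1$, we add a correction in the manner of a perturbed test function (Kushner, 1984). Put
$$\psi(h)=-m^{11/4-a-5j/4},$$
and let $\Delta\psi$ be its change over a trip. By (b), the base changes with probability $O(m^{-3})$, so $\mathbb E(\Delta\psi)_+=O(m^{-1/4-a-5j/4})$. If $j\ge1$, then (c) gives $\mathbb E(\Delta\psi)_-=\Omega(m^{-a-5j/4})$. If $j=0$, then $\Delta\psi\ge0$.

Together with (A.5), these estimates show that under (A.4) the variable $Y=X+\Delta\psi$ satisfies $\mathbb EY\le-c\,\mathbb E|Y|$ for a constant $c>0$ and every $j$.

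Let $\theta=\sqrt m/k_y$. Both $\theta|Y|$ and $\theta|\psi|$ are uniformly $o(1)$. Hence $\mathbb Ee^{\theta Y}\le1$ under (A.4). A trip multiplies
$$F=\exp\Big(\frac{\sqrt m}\nu\big(\bar x_y-U(y)\big)+\theta\psi(h)\Big)$$
by $e^{\theta Y}$. Put $\gamma=\exp(-2\eta\sqrt m/\nu)$. Initially $F\le2\gamma^2$, and the same bound holds after any trip at whose start (A.4) fails. So, for the stopped process, $\mathbb EF\le2(m^q+1)\gamma^2$ after $m^q$ trips.

If $\bar x_y>U(y)-2\eta$, then $F\ge\gamma/2$. The process therefore stops for this reason within $m^q$ trips with probability at most $4(m^q+1)\gamma=o(1)$. The mirror argument handles the lower bound on $\bar x_y$, and the number of sites does not depend on $m$.

**Step 5: The base stays away from the ends.** Let $f=m^{|h|/20}$. By (b), a trip increases $|h|$ by $10j$ with probability $O(m^{-2-2j})$. This includes trips that cross $0$, since they must then cover at least $j+2$ cells. By (c), for $h\ne0$,
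$$\mathbb E\,\Delta f\le f\cdot\big(-c\,m^{-3}+O(m^{-7/2})\big)\le0 .$$
For $h=0$ we have $\mathbb E\,\Delta f\le1$. The base thus reaches $\pm10K$ within $m^q$ trips with probability at most $(1+m^q)m^{-K/2}=o(1)$. Also, the probability that one of these trips costs more than $q+2$ is $O(m^q\cdot m^{-q-1})=o(1)$.

**Step 6: No reset occurs.** Fix a site $y$ with $k\ge m$ agents. Put $z_s=x_s-\bar x_y$, $\Lambda=(\ln m)/(2\nu)$, and
$$H=\sum_s\big(e^{\Lambda(z_s-\eta/2)}-1\big)_+ .$$
By convexity, meetings within the site do not increase $H$. Since the $z_s$ have mean zero and are at least $-\eta$, at least $k/5$ of them are at most $\eta/4$. Suppose an agent with $z_s>\eta/2$ meets one of these. Its term is multiplied by at most $e^{-\Lambda\nu\eta/4}\le1/2$, and its partner's term stays zero.

A meeting with agent $1$ changes the partner's $z_s$ by at most $\nu$, and every other $z_s$ by at most $\nu/k$. Evaluating $H$ before any reset, we get
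$$\mathcal LH\le-\frac{kH}{10}+2\sqrt m\,(H+k)\le N .$$
So $\mathbb EH$ grows by at most $1$ per step. If some $z_s$ exceeds $\eta$, then $H\ge m^{q+1}-1$. Within $m^q$ steps, and before the process stops, this has probability $o(1)$. The same holds for $-z_s$.

**Conclusion.** With probability $1-o(1)$, the modified process equals the DW model and satisfies (A.2) for $m^q$ steps. Consecutive sites are at most $4$ apart, so some site is always at distance between $1$ and $5$ from $\xi$. None of these states is $r$-stable. For large $n$, we have $m^q\ge n^{q/5}\ge n^{1/(1500r)}$. ∎

## Appendix B The proof of Theorem 4

Put $\lambda=1-\mu$ and $\alpha=\min\{\mu,\lambda\}$, so that $\lambda^\ell/2\le r<\lambda^{\ell-1}/2$. Let $l$ be an agent with $r_l=1$. The positive constants $c,C$ depend only on $\mu$ and $r$. Since $\tau_r\le T_\delta$, Lemma 6 allows us to assume that $n$ is large.

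### B.1 Upper bound

Let $\zeta=\alpha^2r/2$ and $\eta=\alpha^2\zeta/2$. Divide the time before $\tau_r$ into *phases*. A phase that starts with extreme opinions $a<b$ ends when one extreme has moved inward by $\eta$, or at time $\tau_r$. There are at most $1+1/\eta$ phases, so it suffices to bound the expected length of one.

For $0<w\le\alpha r$, the function
$$\Psi_w=\sum_i(a+w-x_i)_+$$
never increases. For two-sided meetings this follows from convexity. An upward move cannot increase $\Psi_w$, and a one-sided downward move ends above $a+\alpha r$.

Let $G$ be the sum of $\Psi_{2\zeta}/n-1/(1+\Psi_{2\eta})$, its mirror image at $b$, and the indicator that the phase has not ended. Then $G$ is nonincreasing and bounded by a constant. We show that, from any state within the phase, $G$ drops by at least $cn^{-\ell-1}$ in expectation over $2n$ steps. The phase then has expected length $O(n^{\ell+2})$.

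Say that a list $(j_1,\dots,j_s)$ of agents other than $l$ is *realized* if the next $s$ selected pairs that intersect $\{l,j_1,\dots,j_s\}$ are $\{l,j_1\},\dots,\{l,j_s\}$, in this order, and all occur within $n$ steps. Between $n-1$ and $(s+1)n$ pairs intersect this set. For bounded $s$, a list is therefore realized with probability at least $cn^{-s}$. Different lists of the same length give disjoint events.

*Case 1: at least $n/2$ agents lie in $[a,a+\zeta]$, or the mirror statement holds.* Fix $s$ with $\lambda^{s-1}+\zeta\le r$. Consider the lists consisting of a rightmost agent, omitted if $l$ is rightmost, followed by $s$ distinct agents of $[a,a+\zeta]$ other than $l$. One of these lists is realized with probability at least $c/n$.

By the choice of $s$, one of the last $s$ meetings is two-sided. Just before the first such meeting, $x_l\ge a+\alpha r$. Both participants end at or above $a+\alpha^2r=a+2\zeta$, so $\Psi_{2\zeta}$ drops by at least $\zeta$. The expected drop of $G$ is at least $cn^{-2}\ge cn^{-\ell-1}$.

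*Case 2: otherwise.* If $x_l<a+\alpha\zeta$, a meeting with any of the more than $n/2$ agents above $a+\zeta$ puts $l$ in $[a+\alpha\zeta,\,b-\alpha\zeta]$. The same holds at the other end. So, with probability at least $c$, within $n$ steps either the phase ends or $l$ lies in this interval. If the phase ends, $G$ drops by $1$. Otherwise we continue from that time, assuming by symmetry that $x_l-a\le1/2$.

Put $h_j=(a+2\eta-x_j)_+$ and $\Psi=\sum_jh_j\ge\eta$. For agents $j,j'$ with $h_j\ge h_{j'}>0$, possibly equal, consider the list $(j,j',\dots,j')$ of length $\ell+1$. If its first $\ell$ meetings are one-sided, then $0<x_l-x_{j'}\le\lambda^\ell/2\le r$ afterwards. Hence some meeting in the list is two-sided.

Just before the first such meeting, $x_l\ge a+\alpha\zeta$. Both participants end at or above $a+2\eta$, so $\Psi$ drops by at least $h_{j'}$. The expected drop of $G$ is thus at least
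$$\frac{cn^{-\ell-1}}{(1+\Psi)^2}\sum_{h_j\ge h_{j'}>0}h_{j'}\ \ge\ \frac{cn^{-\ell-1}\Psi^2}{2(1+\Psi)^2}\ \ge\ c'n^{-\ell-1}.$$

This proves $\mathbb E\,\tau_r=O(n^{\ell+2})$. After $\tau_r$, the model is the linear process with a single cluster. The argument leading to (6) then gives (3) with $T=O(n^{\ell+2})$.

### B.2 Lower bound

Work in $[-1/2,1/2]$. Put two *extremists* with bound $r$ at $\pm1/2$. The other $k=n-2$ agents, called *inner*, start at $0$. One of them is $l$, and the rest have bound $\rho=1/2-2\varepsilon$. Define
$$z_s=\tfrac12-\lambda^s(\tfrac12-\varepsilon),$$
so that $z_0=\varepsilon$ and $z_{s+1}=\lambda z_s+\mu/2$. Fix $\varepsilon>0$ so small that $\rho\ge r$, $1/2-z_{\ell-1}>r$ and $z_\ell+\varepsilon\le\rho$. Then fix $\omega\in(0,\varepsilon/3)$ so small that
$$(\lambda z+3\omega)^2+(\mu z+3\omega)^2\le(1-\lambda\mu)z^2\quad\text{for all } z\ge\varepsilon. \tag{B.1}$$

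Let $\bar x$ be the mean of the inner opinions, and let $Z=\sum(x_i-\bar x)^2$, summed over inner agents. Let $\sigma$ be the first time at which one of the following has occurred:

- an inner agent with $|x_i|>z_{\ell-1}$ has been paired with an extremist;
- $|\bar x|>2\omega$ or $Z>n^{3/4}$.

Before $\sigma$, the extremists have not moved, and every inner agent has $|x_i|\le z_\ell$. It therefore suffices to show that $\mathbb P(\sigma\le cn^{\ell+2})\le1/2$.

Call an inner agent *excited* if $|x_i|>\varepsilon$, and *central* if $|x_i|\le3\omega$. Before $\sigma$, at most $Z/\omega^2$ inner agents are not central. Every inner pair containing a central agent is two-sided. Apart from $l$, only excited inner agents can see an extremist.

*The first stopping condition.* For a small constant $\kappa>0$, give an inner agent the weight $0$ if it is not excited. Otherwise give it the weight $(\kappa n)^{s}x_i^2$, where $s\le\ell-1$ is the largest index with $|x_i|>z_s$. Let $W$ be the total weight. Before $\sigma$, the contributions to $\mathcal LW$ are as follows.

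- Pairs of an excited and a central agent contribute at most $-\lambda\mu nW/2$, by (B.1).
- The other inner pairs contribute at most $Cn^{3/4}W$.
- Pairs of an excited agent and an extremist contribute at most $C\kappa nW$, with $C$ independent of $\kappa$.
- If $l$ is not excited, its pairs with the extremists contribute at most $1$.

For small $\kappa$ and large $n$, this gives $\mathcal LW\le1-cnW$. Since $W(0)=0$, we obtain $\mathbb E\sum_{s<\sigma\wedge t}W(s)\le t/(cn)$. At each step, the first stopping condition has conditional probability at most $CW/(Nn^{\ell-1})$. It therefore causes $\sigma\le t$ with probability at most $Ct/n^{\ell+2}$.

*The second stopping condition.* For $\chi\in\{-1,0,1\}$, put
$$F_\chi=\exp\big(n^{-1/2}Z+n^{-1/4}k(\chi\bar x-|\chi|\omega)\big).$$
The increments of $Z$ and $k\bar x$ are bounded. A two-sided inner meeting at distance $d$ preserves $\bar x$ and lowers $Z$ by $2\lambda\mu d^2$. Before $\sigma$, the sum of $d^2$ over inner pairs containing a central agent is at least $kZ-Z^2/\omega^2\ge nZ/2$.

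The two meetings of $l$ with the extremists change $k\bar x$ by amounts that sum to $-2\mu x_l$, and $|x_l-\bar x|\le\sqrt Z$. Every other effective pair that is not a two-sided inner pair joins a noncentral agent to $l$ or to an extremist. There are at most $CZ$ such pairs. Consequently, before $\sigma$,
$$\frac{\mathcal LF_\chi}{F_\chi}\le-2\mu n^{-1/4}\chi\bar x+Cn^{-1/2}-c\sqrt n\,Z .$$

If $\chi\bar x\ge\omega$, the right side is negative. Otherwise $F_\chi\le\exp(n^{-1/2}Z)$ and the right side is at most $1-c\sqrt nZ$. In both cases $\mathcal LF_\chi\le C$, so $\mathbb EF_\chi(\sigma\wedge t)\le1+Ct$. The second stopping condition forces $F_\chi\ge\exp(n^{1/4})$ for some $\chi$.

Combining the two estimates gives
$$\mathbb P(\sigma\le t)\le\frac{Ct}{n^{\ell+2}}+3(1+Ct)\exp(-n^{1/4}).$$
This is at most $1/2$ for $t=cn^{\ell+2}$ with $c$ small and $n$ large. Hence $\mathbb E\,\tau_r=\Omega(n^{\ell+2})$. ∎
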